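# How fast can a two-block Gibbs sampler be? Choosing the normal mixture representation of a shrinkage prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-block Gibbs samplers (2BG) for the Bayesian group lasso, sparse group lasso and fused lasso rest on writing the prior as a mixture of centered normal distributions. A multivariate prior can have many such representations, which give different Markov chains for one posterior. We ask how much the samplers of Jin and Tan (2019) can gain from the best choice.

For the group lasso with groups of common size $m$, we propose a 2BG based on a Wishart representation, and we prove lower bounds that hold for all representations, including data-dependent ones. Let $\nu=n+2\alpha$, where $n$ is the sample size and $\alpha$ is the shape of the prior on the residual variance. As $\nu\to\infty$ and $\nu/m\to0$, the best worst-case convergence rate with two or more groups is $(1+o(1))\nu/m$. The Wishart sampler attains it, while the existing sampler has rate at least $1/2-o(1)$ on every dataset. For fixed $m$ and sufficiently wide, well-spread designs, the Wishart sampler has limiting rate at most $1/(m+1)$, no representation gets below $1/(m+4)$, and the existing sampler stays above $(m-1)/(2m)$. Finally, for all three models, once $n$ is at least twice the group size (or $n\ge3$ for the fused lasso), we construct unstandardized datasets on which every representation has relaxation time at least $n/3$.

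## 1 Introduction

Bayesian shrinkage priors allow a regression model to use known structure among its $p$ predictors. The group lasso and sparse group lasso priors are meant for grouped predictors, and the fused lasso prior for ordered ones (Kyung et al., 2010; Xu and Ghosh, 2015). Each is a mixture of normal distributions, so its posterior can be explored by Gibbs sampling. Extending Rajaratnam et al. (2018), Jin and Tan (2019) developed two-block Gibbs samplers (2BG) for these models. They proved geometric ergodicity for all three and the trace-class property in most cases of the first two. They also reported large gains over three-block samplers and Hamiltonian Monte Carlo, especially when $p\gg n$.

Quantitative results have followed for related chains. Lee and Zhang (2024) proved a warm-start mixing bound of order $p^2(p\log p+n\log n)^2$ for the 2BG of the ordinary Bayesian lasso with polynomially bounded data. Cui and Qin (2025) obtained polynomial bounds for lasso models with other log-concave likelihoods. In the other direction, Rajaratnam and Sparks (2015) showed that the three-block lasso sampler deteriorates as $p/n$ grows.

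All of these analyses take the mixture representation as given. In one dimension there is no choice, since a normal scale mixture determines its mixing distribution. In higher dimensions this uniqueness fails. The framework of Jin and Tan allows an arbitrary latent covariance matrix, so it contains a whole class of 2BG's for one posterior. The search for a good augmentation has a long history (van Dyk and Meng, 2001), but we know of no earlier bounds over this class.

We show that the customary representation of the group lasso prior can be improved, and by how much. Our sampler replaces the scalar variance of each group by a Wishart matrix. Its convergence rate is asymptotically minimax when the groups are much larger than the sample. It is within a factor $(m+4)/(m+1)+o(1)$ of the best rate on every sufficiently wide, well-spread dataset with fixed group size $m$. We also show that no representation of any of the three priors avoids a worst-case relaxation time of at least order $n$ when the group sizes are fixed.

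The distributional identities behind the sampler are known. The law of a Gaussian matrix times a Gaussian vector is given by Mattei (2017), who credits the isotropic case to Bouveyron, Latouche and Mattei. Our covariance update is a rank-one case of the matrix generalized inverse Gaussian distribution; see Butler (1998) and Hamura et al. (2023). Hoff (2017) used products of normal variables for lasso computation in a different way. Our contribution is the convergence analysis and the lower bounds over all representations.

Section 2 defines the class of samplers. Section 3 presents the Wishart sampler and the three theorems, and Section 4 discusses what remains open. The proofs of the theorems are in Section 5.

## 2 Bayesian Shrinkage Models and Their Two-block Gibbs Samplers

Let $Y\mid\beta,\sigma^2\sim\mathcal N_n(X\beta,\sigma^2I)$ and $\sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi)$, with $\alpha,\xi\ge0$. We assume $Y\ne0$ or $\xi>0$, which makes the posterior proper. Put
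$$\nu=n+2\alpha,\qquad \theta=\beta/\sigma .$$
A priori, $\theta$ is independent of $\sigma$ and has density proportional to $e^{-J(\theta)}$, where
$$
J(\theta)=\begin{cases}
\lambda\sum_{k=1}^K|\theta_k| & \text{(group lasso)},\\
\lambda_1\sum_{k=1}^K|\theta_k|+\lambda_2\|\theta\|_1&\text{(sparse group lasso)},\\
\lambda_1\|\theta\|_1+\lambda_2\sum_{j<p}|\theta_{(j+1)}-\theta_{(j)}|&\text{(fused lasso)}.
\end{cases}
$$
The penalty parameters are positive, $|\cdot|$ is the Euclidean norm, $\theta_{(j)}$ is the $j$th coordinate, and $\theta_k$ is the $k$th group. All groups have size $m$, and $X_k$ is the $n\times m$ design block of group $k$.

A *representation* is a probability law for a positive definite $p\times p$ matrix $\Sigma$ such that $\theta\mid\Sigma\sim\mathcal N(0,\Sigma)$ gives $\theta$ the prior above. The matrix need not be block diagonal, and its law may be chosen after seeing the data. The associated 2BG alternates between drawing $\Sigma$ given $\theta$ and drawing
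$$
\sigma^2\mid\Sigma\sim\text{Inverse-Gamma}\Big(\frac\nu2,\frac q2\Big),\qquad
\beta\mid\sigma^2,\Sigma\sim\mathcal N\big((X^TX+\Sigma^{-1})^{-1}X^TY,\ \sigma^2(X^TX+\Sigma^{-1})^{-1}\big), \tag{2.1}
$$
where
$$C=I+X\Sigma X^T,\qquad q=2\xi+Y^TC^{-1}Y .$$
This is the general scheme of Jin and Tan (2019, Section 3).

The $(\beta,\sigma^2)$-chain is reversible, with a positive Markov operator. Its *convergence rate* $r$ is the norm of that operator on centered square-integrable functions. By Liu et al. (1994), $r$ is the squared maximal correlation between the two blocks. Since $\Sigma$ and $\sigma$ are independent given $\theta$,
$$
r=\sup_f\frac{\operatorname{Var}E[f(\theta)\mid\Sigma]}{\operatorname{Var}f(\theta)},\qquad
t:=\frac r{1-r}=\sup_f\frac{\operatorname{Var}E[f(\theta)\mid\Sigma]}{E\operatorname{Var}[f(\theta)\mid\Sigma]} . \tag{2.2}
$$
Expectations refer to the posterior unless stated otherwise. The relaxation time is $1+t$, and the largest integrated autocorrelation time is $1+2t$. We write $r_*$ and $t_*$ for the infima over all representations on a given dataset.

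For the group lasso, Jin and Tan use the *scalar representation*. It has diagonal blocks $\Sigma_k=\tau_k^2I_m$, with independent $\tau_k^2\sim\lambda^{-2}\chi^2_{m+1}$. We denote its rate by $r_S$.

## 3 The Wishart Sampler and Limits for All Representations

The *Wishart representation* has diagonal blocks $\Sigma_k=\lambda^{-2}G_kG_k^T$, where the $G_k$ are independent $m\times(m+1)$ matrices of independent standard normal entries.

**Lemma 1.** *This is a representation of the group lasso prior. Given $(\beta,\sigma^2)$, its blocks are independent and can be drawn as follows:*
$$
\frac1{\tau_k^2}\sim\text{Inverse-Gaussian}\Big(\frac{\lambda\sigma}{|\beta_k|},\lambda^2\Big),\qquad W_k\sim\text{Wishart}_m(m,I),\qquad
\Sigma_k=\frac1{\lambda^2}\Big(\frac{\beta_k\beta_k^T}{\sigma^2\tau_k^2}+W_k\Big), \tag{3.1}
$$
*with $W_k$ independent of $\tau_k$.*

*Proof.* Under the prior, write $\theta_k=G_kz_k/\lambda$ with $z_k$ standard normal. Put $e_k=z_k/|z_k|$ and $\tau_k=|z_k|/\lambda$. Then $G_ke_k$ is standard normal and independent of $z_k$, and $\theta_k=\tau_kG_ke_k$. So $(\tau_k,\theta_k)$ has the same law as in the scalar representation, which gives the prior and the usual conditional law of $\tau_k$. Finally,
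$$G_kG_k^T=(G_ke_k)(G_ke_k)^T+G_k(I-e_ke_k^T)G_k^T,$$
and the last term is $\text{Wishart}_m(m,I)$ and independent of $(z_k,G_ke_k)$. ∎

The *Wishart 2BG* alternates (3.1) and (2.1). We write $r_W$ and $t_W$ for its values of $r$ and $t$. It needs no tuning, and it adds $O(pm^2)$ operations to an iteration of the existing sampler. Below, $c$ denotes a universal constant and $c_m$ a constant depending only on $m$. Both may change from line to line.

### 3.1 The Bayesian Group Lasso with Large Groups

**Theorem 1.** *Consider the group lasso. Suppose that $\operatorname{rank}X_k\le\varrho$ for all $k$, where $1\le\varrho\le n$ and $D:=m-\varrho\ge2$. Then*
$$
t_W\le\frac{\nu}{D-1}\min\Big\{4,\ 1+c\sqrt{\nu/D}\Big\},\qquad\text{whereas}\qquad r_S\ge\frac{D-1}{2(m+\nu)} .
$$

The bounds do not involve $K$, $\lambda$, $\xi$, $Y$ or the scale of $X$. When $m\ge n+2$, they apply to every design, with $\varrho=n$.

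### 3.2 A Lower Bound for the Three Models

**Theorem 2.** *Fix the hyperparameters, and consider one of the following:*

1. *the group lasso with $K\ge2$, $1\le\varrho\le m$, $n\ge2\varrho-1$ and $D=m-\varrho$;*
2. *the sparse group lasso with $K\ge2$, $n\ge2m-1$ and $D=0$;*
3. *the fused lasso with $p\ge3$, $n\ge3$ and $D=0$.*

*For every $\epsilon>0$ there is a dataset, with all $\operatorname{rank}X_k\le\varrho$ in case 1, such that*
$$t_*\ge\frac{\nu-1}{D+3}-\epsilon .$$

For $D=0$, every representation therefore has relaxation time at least $(\nu+2)/3-\epsilon$ on this dataset. For large groups, Theorems 1 and 2 match.

**Corollary 1.** *Consider the group lasso with $K\ge2$.*

*(a) Suppose $\varrho\ge1$, $n\ge\max(2,2\varrho-1)$ and $D=m-\varrho\ge2$. Over datasets with all $\operatorname{rank}X_k\le\varrho$, both $\sup t_*$ and $\sup t_W$ are of order $\nu/D$, with universal constants.*

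*(b) If $\nu\to\infty$ and $\nu/m\to0$, then, over all datasets,*
$$\sup r_*\sim\sup r_W\sim\frac\nu m,\qquad \inf r_S\ge\frac12-o(1).$$

Part (a) is immediate. For (b), take $\varrho=n$ in Theorem 1 and $\varrho=1$ in Theorem 2.

### 3.3 The Bayesian Group Lasso with Extra Wide Datasets

We now allow small groups of full rank. Define
$$
C_0=I+\frac m{\lambda^2}XX^T,\qquad \Omega_k=\frac m{\lambda^2}C_0^{-1/2}X_kX_k^TC_0^{-1/2},
$$
$$
\kappa=\max_{|u|=1}\sum_k(u^T\Omega_ku)^2,\qquad \delta^2=\kappa\,(\nu^2+\log\det C_0).
$$
Since $\sum_k\Omega_k\preceq I$, the number $\kappa$ is small when no direction in $\mathbb R^n$ is dominated by a few groups.

**Theorem 3.** *Consider the group lasso with a fixed group size $m$.*

*(a) Along every sequence of datasets and hyperparameters with $\nu/K\to0$,*
$$
\liminf r_*\ge\frac1{m+4},\qquad \liminf r_S\ge r_m^\circ:=\frac{(m+1)(E\chi_m)^2-m^2}{m}>\frac{m-1}{2m}.
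$$

*(b) For every dataset with $0<\delta\le1/2$,*
$$
\sqrt{r_W}\le\frac1{\sqrt{m+1}}+c_m\,\delta\log^{3/2}(K/\delta).
$$

**Corollary 2.** *Fix $m$, $\alpha$ and $\lambda$, and let $K\to\infty$. Suppose that either*

- *$n$ is fixed and the $X_k$ are i.i.d. with finite fourth moments and $EX_kX_k^T$ nonsingular; or*
- *$X$ has independent standard normal entries and $n^2\log^4p/p\to0$.*

*Then, in probability and uniformly in $Y$ and $\xi$,*
$$\frac1{m+4}-o(1)\le r_*\le r_W\le\frac1{m+1}+o(1).$$

**Remark 1.** We have $r_2^\circ=3\pi/4-2>1/3$, and $(m-1)/(2m)>1/(m+1)$ for $m\ge3$. So in this limit the Wishart sampler is strictly faster for every $m\ge2$. The extra wide experiment of Jin and Tan (2019, Section 4.2) has $m=5$ and designs of the first kind. As $p\to\infty$ there, the limiting bounds are as follows.

| Representation | Convergence rate | Largest integrated autocorrelation time |
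|---|---|---|
| Scalar | $\ge0.432$ | $\ge2.52$ |
| Wishart | $\le1/6$ | $\le1.40$ |
| Any | $\ge1/9$ | $\ge1.25$ |

## 4 Discussion

For the group lasso, changing the representation can take the convergence rate from at least $1/2-o(1)$ to nearly zero. In the two regimes studied here, little more can be gained after adopting the Wishart representation. By Theorem 2, a sampler with bounded worst-case relaxation time for small groups, or for the fused lasso, must come from outside this class. Our lower bounds do not cover additional moves such as sandwich steps.

We have no upper bound matching Theorem 2 when $D\le1$, and this includes the sparse group and fused lasso cases. The datasets in that theorem have collinear columns and are not standardized. The exact optimum in Corollary 2 is also open. Our comparisons are per iteration, and we report no timing experiments.

## 5 Supplementary Materials: Proofs

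For the group lasso we rescale $\beta$ and $X$ so that $\lambda=1$. The symbol $N$ denotes a standard normal variable or vector, and $\|\cdot\|_F$ is the Frobenius norm. We use the following standard facts.

- **(F1)** If a probability density $e^{-\Psi}$ on an open convex set has $\nabla^2\Psi\succ0$, then $\operatorname{Var}\Phi\le E[\nabla\Phi^T(\nabla^2\Psi)^{-1}\nabla\Phi]$ (Brascamp and Lieb, 1976).
- **(F2)** If moreover $\nabla^2\Psi\succeq I$ and $F$ is $a$-Lipschitz, then $Ee^F\le e^{EF+a^2/2}$ (Ledoux, 2001).
- **(F3)** A log-concave law on $\mathbb R$ satisfies $E|R-ER|\le a\,E|R'|$ for some finite $a$ and all smooth integrable $R$ (Bobkov, 1999).
- **(F4)** Weak convergence of log-concave laws in a fixed dimension implies convergence of all moments. This follows from the uniform exponential tail bound of Borell (1974).

### 5.1 Two Lemmas

Let $\Sigma=GG^T$, and write $\theta=Gz$ with $z$ standard normal under the prior. Set
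$$U=G^TX^TC^{-1/2},\qquad y_0=C^{-1/2}Y/\sqrt q,\qquad \chi=\sqrt q/\sigma .$$
Then $U^TU=I-C^{-1}$ and $|y_0|\le1$.

**Lemma 2.** *The posterior law of $G$ is its prior law reweighted by $L\propto(\det C)^{-1/2}q^{-\nu/2}$. Given $G$, we have $\chi\sim\chi_\nu$ and*
$$z\mid\chi\sim\mathcal N(\chi Uy_0,\ I-UU^T).$$
*Moreover, conditionally on $G$:*

*(i) $\operatorname{Cov}z\preceq I$, and $Ezz^T\preceq I+(\nu-1)vv^T$ for some $|v|\le1$;*

*(ii) $\operatorname{Var}(z^THz)\le2\nu\|H\|_F^2$ for symmetric $H$;*

*(iii) $E(u^Tz)^4\le3\{E(u^Tz)^2\}^2$ for all $u$;*

*(iv) $Ee^{F(z)}\le e^{EF(z)+a^2/2}$ for $a$-Lipschitz $F$.*

*Proof.* With $\rho=1/\sigma$, the posterior is obtained by multiplying the prior of $(G,z)$ by
$$\rho^{\nu-1}\exp(-\xi\rho^2-|\rho Y-X\theta|^2/2)\,d\rho . \tag{5.1}$$
Completing the square gives the stated distributions.

Put $v=Uy_0$, so that $vv^T\preceq UU^T$. Then $z=\Gamma\zeta$, where $\zeta=(\chi,N)$ and $\Gamma=[v,(I-UU^T)^{1/2}]$ satisfies $\Gamma\Gamma^T\preceq I$. Since $\nu\ge1$, the law of $\zeta$ satisfies the hypothesis of (F2). This gives (iv). It also gives $\operatorname{Var}\chi\le1$ by (F1), and hence (i).

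For (ii), write $z^THz=b_0\chi^2+2\chi b^TN+N^TBN$. The three terms are uncorrelated, so the variance is
$$2\nu b_0^2+4\nu|b|^2+2\|B\|_F^2\le2\nu\|\Gamma^TH\Gamma\|_F^2\le2\nu\|H\|_F^2 .$$
For (iii), note that $E(a\chi+bN)^4=a^4\nu(\nu+2)+6a^2b^2\nu+3b^4\le3(a^2\nu+b^2)^2$. ∎

**Lemma 3.** *Let $e_1,\dots,e_K$ be unit vectors determined by a random element $z$, with $Ee_ke_k^T\preceq\omega I$ for every $k$. Let $B=(B_1,\dots,B_K)$ consist of independent standard Gaussian matrices, independent of $z$. If $F=F(z,B_1e_1,\dots,B_Ke_K)$ is square integrable and $E[F\mid z]=0$, then*
$$E\{E[F\mid B]^2\}\le\omega EF^2 .$$

*Proof.* Expand $F=\sum_{j\ne0}a_j(z)H_j(B_1e_1,\dots,B_Ke_K)$ in orthonormal Hermite polynomials. Let $|j_k|$ be the degree of $H_j$ in its $k$th argument, and let $z'$ be an independent copy of $z$. Given $(z,z')$, the vectors $B_ke_k$ and $B_ke_k'$ are standard normal with cross-covariance $(e_k^Te_k')I$. Mehler's formula gives
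$$
E\{E[F\mid B]^2\}=\sum_{j\ne0}E\Big[a_j(z)a_j(z')\prod_k(e_k^Te_k')^{|j_k|}\Big]=\sum_{j\ne0}\Big|E\Big[a_j\bigotimes_ke_k^{\otimes|j_k|}\Big]\Big|^2 .
$$
Up to the order of its factors, each tensor has the form $e_k\otimes w$ for some $k$, with $|w|=1$. For any scalar variable $g$, Cauchy–Schwarz gives $|E[ge_k]|^2\le\omega Eg^2$. Apply this to each coordinate $g=a_jw_i$, and sum over $i$ and $j$. ∎

### 5.2 Proof of Theorem 1

Both representations are invariant under rotations within groups. So we may assume that the last $D$ columns of each $X_k$ vanish. Let $\tilde X$ consist of the remaining columns, and split $\theta_k=(a_k,b_k)\in\mathbb R^\varrho\times\mathbb R^D$.

In the Wishart representation, split the rows of $G_k$ into $A_k$ and $B_k$, so that $a_k=A_kz_k$ and $b_k=B_kz_k$. Under the posterior, $B$ is still standard Gaussian and independent of $(A,z)$. Put
$$S_k=A_kA_k^T,\qquad w_k=S_k^{-1/2}a_k,\qquad e_k=z_k/|z_k| .$$
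In orthonormal coordinates determined by $A_k$, we have $z_k=(w_k,z_k^\perp)$. Given $A$, the $z_k^\perp\in\mathbb R^{D+1}$ are independent standard normal vectors, independent of $w$. Lemma 2 applies to $w$, with design $\tilde X$ and factor $S^{1/2}$, where $S=\operatorname{diag}(S_k)$.

**Step 1: the directions $e_k$ are spread out.** We claim that
$$E[e_ke_k^T\mid A]\preceq\omega I,\qquad \omega=\frac\nu{\nu+D-1}. \tag{5.2}$$
Let $Z=|z_k^\perp|^2\sim\chi^2_{D+1}$. Integration by parts gives
$$E\frac Z{\nu+Z}=(D+1)E\frac1{\nu+Z}-2E\frac Z{(\nu+Z)^2}\ge(D-1)E\frac1{\nu+Z},$$
so $E[\nu/(\nu+Z)]\le\omega$. For a unit vector $u$, Lemma 2(i) gives $E[(u^Tw_k)^2\mid A]\le\nu$. Since $x\mapsto x/(x+Z)$ is increasing and concave, $E[(u^Tw_k)^2/|z_k|^2\mid A]\le\omega$. By symmetry, the block of (5.2) belonging to $z_k^\perp$ is at most $I/(D+1)\preceq\omega I$, and the off-diagonal block vanishes. This proves (5.2).

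**Step 2: a decomposition.** It suffices to consider bounded $f$ in (2.2). Put
$$f_0=E[f\mid A,z],\qquad F=f-f_0,\qquad \Phi(S)=E[f\mid A],$$
$$x^2=E\operatorname{Var}(f_0\mid A),\qquad y^2=(1-\omega)EF^2 .$$
Then $E[f\mid G]=\Phi+E[F\mid G]$, and these two terms are orthogonal. Lemma 3, applied conditionally on $A$, gives $E\{E[F\mid G]^2\}\le\omega EF^2$. Since $\omega/(1-\omega)=\nu/(D-1)$,
$$
E\operatorname{Var}(f\mid G)\ge x^2+y^2,\qquad \operatorname{Var}E[f\mid G]\le\operatorname{Var}\Phi+\frac\nu{D-1}y^2 . \tag{5.3}
$$

**Step 3: a Poincaré inequality for $S$.** On the product of positive definite cones, the posterior density of $S$ is proportional to
$$(\det S)^{(D-1)/2}\;e^{-\operatorname{tr}S/2}\;\det(S^{-1}+\tilde X^T\tilde X)^{-1/2}\;q^{-\nu/2}.$$
The last three factors are log-concave in $S$. Indeed, both
$$u^T(S^{-1}+\tilde X^T\tilde X)^{-1}u=\min_v\{(u-\tilde X^Tv)^TS(u-\tilde X^Tv)+|v|^2\}$$
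and
$$1/q=\min\{v^TCv+s^2:\ v^TY+s\sqrt{2\xi}=1\}$$
are minima of affine functions of $S$, and $\log\det$ is increasing and concave.

For symmetric block diagonal $H$, let $\partial_H$ be the derivative in the direction $S^{1/2}HS^{1/2}$. The Hessian of $-\log\det S$ in this direction is $\|H\|_F^2$. By (F1),
$$\operatorname{Var}\Phi\le\frac2{D-1}E\sup_{\|H\|_F=1}(\partial_H\Phi)^2 . \tag{5.4}$$

**Step 4: the derivative of $\Phi$.** Given $S$, we can generate $\theta$ in three stages. First draw $a$ from the $\mathcal N(0,S)$ density reweighted by a function that does not involve $S$. Next draw independent $Z_k\sim\chi^2_{D+1}$. Finally draw $b_k\sim\mathcal N(0,|z_k|^2I_D)$, where $|z_k|^2=a_k^TS_k^{-1}a_k+Z_k$. The score of this joint density in the direction $S^{1/2}HS^{1/2}$ is
$$
\frac12\big(w^THw-E[w^THw\mid A]\big)-\frac12\sum_kg_k\Big(\frac{|b_k|^2}{|z_k|^2}-D\Big),\qquad g_k=\frac{w_k^TH_kw_k}{|z_k|^2}.
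$$
We may differentiate under the integral because $f$ is bounded and the reweighting function, the integral of (5.1), grows at most polynomially.

The first part of the score is a function of $(A,z)$, so it is orthogonal to $F$. Given $(A,z)$, the second part has mean zero and variance $(D/2)\sum_kg_k^2$, so it is orthogonal to $f_0$. Suppose that $\mu$ is a constant with $E[g_k^2\mid A]\le\mu\|H_k\|_F^2$ for all $A$, $k$ and $H_k$. For $\|H\|_F=1$, Lemma 2(ii) then gives
$$|\partial_H\Phi|\le\sqrt{\tfrac\nu2\operatorname{Var}(f_0\mid A)}+\sqrt{\tfrac{D\mu}2E[F^2\mid A]} .$$
Put $\gamma=D\mu/\{\nu(1-\omega)\}$. By (5.3), (5.4) and Minkowski's inequality,
$$
t_W\le\frac\nu{D-1}\sup_{x,y}\frac{(x+\sqrt\gamma\,y)^2+y^2}{x^2+y^2}\le\frac\nu{D-1}\min\{2+\gamma,\ 1+\sqrt\gamma+\gamma\}.
$$

Since $g_k^2\le|H_kw_k|^2/|z_k|^2$, (5.2) allows $\mu=\omega$. Then $\gamma=D/(D-1)\le2$, which gives the factor 4.

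Now suppose $D\ge\max(4,\nu)$. Lemma 2(i) gives $E[|w_k|^2\mid A]\le\varrho+\nu\le2\nu$. With Lemma 2(ii), this yields $E[(w_k^TH_kw_k)^2\mid A]\le6\nu^2\|H_k\|_F^2$. We may therefore take
$$\mu=6\nu^2EZ^{-2}=\frac{6\nu^2}{(D-1)(D-3)},$$
so that $\gamma\le c\nu/D$. In the remaining case $D<\max(4,\nu)$, we have $4\le1+6\sqrt{\nu/D}$. This proves the bound on $t_W$.

**Step 5: the scalar representation.** Let $u=\log\tau_1^2$. Given $a$, its posterior density is proportional to $e^{-\Psi}$, where
$$2\Psi(u)=-(D+1)u+e^u+|a_1|^2e^{-u}.$$
Integration by parts gives $E\Psi'=0$, $E\Psi'^2=E\Psi''$ and $E[(u-Eu)\Psi']=1$. By the first identity and Lemma 2(i),
$$E\Psi''=\frac{D+1}2+E\frac{|a_1|^2}{\tau_1^2}\le\frac{D+1}2+\varrho+\nu .$$
Cauchy–Schwarz now gives $\operatorname{Var}u\ge2/(D+1+2\varrho+2\nu)$.

Take $f=\log|b_1|^2=u+\log\chi_D^2$, where the chi-squared variable is independent of $\Sigma$. Its conditional variance is $\sum_{j\ge0}(D/2+j)^{-2}\le2/(D-1)$. Substitution in (2.2) gives $r_S\ge(D-1)/\{2(m+\nu)\}$. ∎

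### 5.3 Proof of Theorem 2

**The dataset.** We choose two coordinates $i,j$ and a set $\mathcal I$ of other coordinates.

- In case 1, $i$ and $j$ are the first coordinates of groups 1 and 2, and $\mathcal I$ consists of coordinates $2,\dots,\varrho$ of both groups.
- In case 2, make the same choice with $\varrho=m$.
- In case 3, take $i=1$, $j=p$ and $\mathcal I=\{2,p-1\}$.

Consider the density proportional to $e^{-J}$ on the subspace $\{\theta_{\mathcal I}=0\}$. In each case, up to a common scale,
$$(\theta_{(i)},\theta_{(j)})\overset d=(\sqrt{s_1}N_1,\sqrt{s_2}N_2),\qquad s_1,s_2\sim\chi^2_{D+2}, \tag{5.5}$$
with all four variables independent. In cases 2 and 3 these are two Laplace variables with parameter $\lambda_1+\lambda_2$. After rescaling $\beta$, we may take the common scale to be one.

Define $u$ and $v$ by $u^T\theta=\theta_{(i)}+\theta_{(j)}$ and $v^T\theta=\theta_{(i)}-\theta_{(j)}$. For a large number $M$, let the first row of $X$ be $Mu^T$. For each $l\in\mathcal I$, add a row equal to $M$ times the $l$th coordinate vector. Let the other rows be zero, and put $Y=(M^2,0,\dots,0)^T$. The conditions on $n$ provide enough rows, and the rank condition holds in case 1.

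Choose an arbitrary representation for each $M$. It suffices to show that $\liminf_{M\to\infty}t\ge(\nu-1)/(D+3)$. We use $f=v^T\theta$ in (2.2).

Let $P_M$ be the prior of $(\Sigma,\theta)$ reweighted by $\exp(-M^2|\theta_{\mathcal I}|^2/2)$. Under $P_M$, we have $\theta\mid\Sigma\sim\mathcal N(0,\Sigma')$ for a matrix $\Sigma'$ determined by $\Sigma$. The $\theta$-marginal of $P_M$ does not depend on the representation. Substituting $\theta_{\mathcal I}=x/M$ and using dominated convergence shows that $(\theta_{(i)},\theta_{(j)})$ converges under $P_M$ to (5.5), in law and with all moments.

**The conditional variance.** Put
$$a=u^T\Sigma'u+M^{-2},\qquad b=v^T\Sigma'v,\qquad T=s_1+s_2,\qquad d=(\nu+1)/2 .$$
For every real $x$ we have $E_Me^{-x^2b/2}=E_M\cos(xv^T\theta)$, and the analogous identity holds for $a-M^{-2}$. Hence both $a$ and $b$ converge in law to $T$, whichever representations were chosen. Their moments are controlled by the even moments of $u^T\theta$ and $v^T\theta$, so all moments converge too.

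The posterior arises from $P_M$ by including the first observation, with the same exponent $\nu$ in (5.1). The calculation of Lemma 2, with $\Sigma'$ in place of $\Sigma$, gives $\operatorname{Var}(f\mid\Sigma)\le b$ and the weight
$$L=a^{d-1}(1+2\xi a/M^2)^{-\nu/2}.$$
By Hölder's inequality,
$$
E\operatorname{Var}(f\mid\Sigma)\le\frac{E_M[bL]}{E_ML}\le\frac{(E_Mb^d)^{1/d}(E_Ma^d)^{1-1/d}}{E_ML}\longrightarrow\frac{ET^d}{ET^{d-1}} . \tag{5.6}
$$

**The total variance.** Substitute $x=M\rho$ in (5.1). The posterior of $\theta$ is then its $P_M$-law reweighted by $h_M(u^T\theta)$, where
$$h_M(w)=E\big[(w+N/M)_+^{\nu-1}e^{-\xi(w+N/M)^2/M^2}\big].$$
Here $x_+^0$ means $1\{x>0\}$. The functions $h_M$ have a common polynomial bound, and they converge to $w_+^{\nu-1}$ locally uniformly away from zero. So the posterior moments of $f$ converge to those of (5.5) reweighted by $(u^T\theta)_+^{\nu-1}$.

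Under (5.5), the variable $\Delta=(s_1-s_2)/T$ is symmetric and independent of $T$, with $E\Delta^2=1/(D+3)$. We can write
$$u^T\theta=\sqrt T\,N,\qquad v^T\theta=\sqrt T\,\big(\Delta N+\sqrt{1-\Delta^2}\,N'\big),$$
with $N$ and $N'$ independent standard normal variables, independent of $(T,\Delta)$. Since $EN_+^{\nu+1}=\nu EN_+^{\nu-1}$, we get $Ef\to0$ and
$$\operatorname{Var}f\longrightarrow\frac{ET^d}{ET^{d-1}}\Big(1+\frac{\nu-1}{D+3}\Big).$$
Combining this with (5.6) and $1+t\ge\operatorname{Var}f/E\operatorname{Var}(f\mid\Sigma)$ proves the theorem. ∎

### 5.4 Proof of Theorem 3(a)

We first find a group whose posterior is close to its prior. Use the scalar representation with $G=\Sigma^{1/2}$, and let $U_k$ be the $k$th block of rows of $U$. Put $d_k=\nu|U_ky_0|^2+\|U_k\|_F^2$. Then $\sum_kd_k\le\nu+n\le2\nu$, so we can choose $k$ with $Ed_k\le2\nu/K\to0$. Direct differentiation gives
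$$\frac{\partial\log L}{\partial\log\tau_k^2}=\frac{\nu|U_ky_0|^2-\|U_k\|_F^2}2 .$$

Let $R$ be the ratio of the posterior and prior densities of $\log\tau_k^2$. The prior mean of $|R'|$ is at most $Ed_k/2$. The prior law of $\log\tau_k^2$ is fixed and log-concave, so by (F3) the posterior law converges to it in total variation.

By Lemma 2, we may write $z_k=\chi U_ky_0+(I-U_kU_k^T)^{1/2}N$ with $N$ independent of $(\Sigma,\chi)$. This gives $E|z_k-N|^2\le Ed_k\to0$. Therefore $(\tau_k,\theta_k)$ converges in law to its prior.

The maximal correlation is a supremum over bounded continuous test functions, so it is lower semicontinuous under weak convergence. Under the prior, $|\theta_k|=\tau_k\chi_m$ has the $\text{Gamma}(m,1)$ law. Evaluating the ratio in (2.2) under the prior at $f=|\theta_k|$ gives $r_m^\circ$, so $\liminf r_S\ge r_m^\circ$. The classical bound $(E\chi_m)^2>m-1/2$ gives $r_m^\circ>(m-1)/(2m)$.

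By (5.1), the posterior of $(\theta,\rho)$ is log-concave, and hence so is its marginal $\theta_k$. Let $w$ be a coordinate of $\theta_k$. By (F4),
$$Ew^2\to m+1,\qquad Ew^4\to3(m+1)(m+3).$$
These moments do not depend on the representation. For every representation, Lemma 2(iii) gives $E\{E[w^2\mid\Sigma]^2\}\ge Ew^4/3$. Taking $f=w^2$ in (2.2),
$$r_*\ge\frac{Ew^4/3-(Ew^2)^2}{Ew^4-(Ew^2)^2}\longrightarrow\frac1{m+4}.\qquad∎$$

### 5.5 Proof of Theorem 3(b)

The posterior can be far from the prior, because the data constrain $X\theta$. However, the update (3.1) does not see the signs of the groups. We show that randomizing these signs removes most of the difference.

Use the Wishart representation with $G=\operatorname{diag}(G_k)$, and let $P$ be the prior law of $(G,z)$. Let $h(\theta)$ be the posterior density relative to $P$, and normalize $L$ so that $L=E_P[h\mid G]$. Let $\bar h(\theta)$ be the average of $h(\varepsilon_1\theta_1,\dots,\varepsilon_K\theta_K)$ over independent uniform signs. With $U_k=G_k^TX_k^TC^{-1/2}$, put
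$$\kappa_G=\max_{|u|=1}\sum_k|U_ku|^4 .$$

**Lemma 4.** *For every $G$,*
$$E_P\Big[\big(\sqrt{\bar h/L}-1\big)^2\,\Big|\,G\Big]\le c\,\kappa_G(\nu^2+\log\det C).$$

*Proof.* We may assume $\kappa_G>0$. Let $p_y$ be the density of $\mathcal N(Uy,I-UU^T)$ relative to the standard normal law, and let $\bar p_y$ be its sign average. By Lemma 2, $\bar h/L$ is the mixture of the $\bar p_y$ over $y=\chi y_0$, and $E|y|^4\le3\nu^2$. Since $x\mapsto(\sqrt x-1)^2$ is convex, it suffices to prove
$$E_P(\sqrt{\bar p_y}-1)^2\le ca,\qquad a:=\kappa_G(n^2+|y|^4+\log\det C).$$
The left side is at most 2, so we may assume that $a$ is below a small universal constant. The left side is also at most $E_P\bar p_y^2-1$.

Under $P$, the vector $U^Tz+C^{-1/2}N$ is standard normal, and $p_y$ is the relative density of $z$ given that this vector equals $y$. Form a second such vector from the sign-changed $z$ and an independent copy of $N$. The cross-covariance of the two is $R=\sum_k\varepsilon_kU_k^TU_k$. Evaluating their joint density at $(y,y)$ and dividing by the marginal densities gives
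$$E_P\bar p_y^2=E_\varepsilon\Big[\det(I-R^2)^{-1/2}\exp\{y^TR(I+R)^{-1}y\}\Big]. \tag{5.7}$$

On $\{\|R\|\le1/2\}$, the integrand is at most $\exp(\|R\|_F^2+y^TRy)$. The inequality $\cosh x\le e^{x^2/2}$ gives $E_\varepsilon e^{2y^TRy}\le e^{2\kappa_G|y|^4}$. Cauchy–Schwarz on the diagonal entries gives
$$\sum_k\|U_k^TU_k\|_F^2\le\sum_k(\operatorname{tr}U_k^TU_k)^2\le n^2\kappa_G. \tag{5.8}$$
With an auxiliary standard Gaussian matrix $\Xi$, it follows that
$$E_\varepsilon e^{2\|R\|_F^2}=E_\Xi E_\varepsilon e^{2\langle\Xi,R\rangle}\le E_\Xi e^{2\sum_k\langle\Xi,U_k^TU_k\rangle^2}\le(1-4n^2\kappa_G)^{-1/2}.$$
By Cauchy–Schwarz, this part of (5.7) is at most $1+ca$.

For all signs, $I\pm R\succeq C^{-1}$, so the integrand is at most $e^{|y|^2/2}\det C$. Hoeffding's inequality, applied to $u^TRu$ on a $1/4$-net of the unit sphere with at most $9^n$ points, gives
$$P_\varepsilon(\|R\|>1/2)\le2\cdot9^ne^{-1/(32\kappa_G)}.$$
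The rest of (5.7) is therefore at most $e^{(ca-1/32)/\kappa_G}\le e^{-1/(64\kappa_G)}\le64a$. ∎

We now prove the theorem. By enlarging $c_m$, we may assume $\delta\le1/128$. Put $\ell=\log(K/\delta)$.

**Step 1: two operators.** For $\phi(G)\in L^2(P)$, define
$$T_0\phi=E_P[\phi\mid\theta],\qquad T_1\phi=\sqrt{\bar h}\;E_P[\phi/\sqrt L\mid\theta].$$
The law of $G$ given $\theta$ is the same under the prior and the posterior, and it is unchanged by sign changes of the groups. Hence, for $\phi=g\sqrt L$,
$$\|\phi\|^2=Eg^2,\qquad\|T_1\phi\|^2=E\{E[g\mid\theta]^2\},$$
where the norms are in $L^2(P)$. Thus $\sqrt L$ is a singular vector of $T_1$ with singular value one, and $T_1$ has norm $\sqrt{r_W}$ on its orthogonal complement. Every two-dimensional subspace meets the kernel of an operator $\Pi$ of rank at most one, so
$$\sqrt{r_W}\le\|T_1-\Pi\|\quad\text{for every such }\Pi. \tag{5.9}$$

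Under $P$, we have $Ee_ke_k^T=I/(m+1)$, and $z$ is independent of $G$. Apply Lemma 3 with $B=G$ to $f(\theta)-E_P[f\mid z]$, and take adjoints. This gives
$$\|T_0\phi-E_P\phi\|\le\|\phi\|/\sqrt{m+1}. \tag{5.10}$$

**Step 2: a partition.** Set $V=\sum_k\exp(3\operatorname{tr}\Sigma_k/8)$ and $V_0=K(e2^{m^2}/\delta^2)^3$. Partition the values of $G$ into
$$
\mathcal E_0=\{C\succeq C_0/2,\ V\le V_0\},\quad \mathcal E_1=\{C\not\succeq C_0/2\},\quad \mathcal E_2=\{C\succeq C_0/2,\ V>V_0\}.
$$
On $\mathcal E_0$, every $\|\Sigma_k\|$ is at most $c_m\ell$. Together with $C\succeq C_0/2$, this gives $\kappa_G\le c_m\ell^2\kappa$. It also gives $\log\det C\le c_m\ell\log\det C_0$. Since
$$(T_1-T_0)\phi=E_P\big[\phi\,(\sqrt{\bar h/L}-1)\mid\theta\big],$$
Jensen's inequality and Lemma 4 yield
$$\|(T_1-T_0)1_{\mathcal E_0}\|\le c_m\delta\ell^{3/2}. \tag{5.11}$$

For the other two sets, let $Q$ be the reversible posterior kernel $G\to\theta\to G'$. Then $\|T_11_{\mathcal E}\|^2$ is the norm of $1_{\mathcal E}Q1_{\mathcal E}$ in $L^2$ of the posterior. By the Schur test, this norm is at most $b$ if some positive function $\psi$ satisfies $Q(\psi1_{\mathcal E})\le b\psi$ on $\mathcal E$.

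**Step 3: the set $\mathcal E_1$.** By (3.1), from any state the next value of $C$ dominates $C_W=I+\sum_kX_kW_kX_k^T$, whose mean is $C_0$. The Wishart variance formula and the argument of (5.8) give
$$E\|C_0^{-1/2}C_WC_0^{-1/2}-I\|_F^2=\frac1m\sum_k\{(\operatorname{tr}\Omega_k)^2+\operatorname{tr}\Omega_k^2\}\le2n^2\kappa .$$
So $Q(G,\mathcal E_1)\le8\delta^2$ for all $G$. Taking $\psi=1$ gives $\|T_11_{\mathcal E_1}\|\le\sqrt8\,\delta$.

**Step 4: the set $\mathcal E_2$.** Reweighting the prior of $G_k$ by $\exp(3\|G_k\|_F^2/8)$ gives a measure of total mass $2^{m(m+1)}$. After normalization, this doubles the scale of $G_k$ and hence of $\theta_k$. Comparing the two densities of $\theta_k$ gives
$$E[e^{3\operatorname{tr}\Sigma_k/8}\mid\theta]=2^{m^2}e^{|\theta_k|/2}.$$

Suppose $C\succeq C_0/2$, and write $s=\operatorname{tr}\Sigma_k$. Then $\|X_k^TC^{-1/2}\|^2\le2\|\Omega_k\|\le2\sqrt\kappa$. Given $(G,\chi)$, the vector $\theta_k$ has mean $\chi\Sigma_kX_k^TC^{-1/2}y_0$ and covariance at most $\Sigma_k$. Since $\nu\sqrt\kappa\le\delta\le1/128$,
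$$E[|\theta_k|\mid G]\le\sqrt s+s\sqrt{2\delta}\le\sqrt s+s/8 .$$
As a function of $z$, $|\theta_k|$ is $\sqrt s$-Lipschitz. Lemma 2(iv) therefore gives
$$E[e^{|\theta_k|/2}\mid G]\le e^{\sqrt s/2+s/16+s/8}\le e^{1+s/4}.$$
Summing over $k$ and using Hölder's inequality gives $QV\le e2^{m^2}K^{1/3}V^{2/3}$. On $\mathcal E_2$ this is at most $\delta^2V$. Taking $\psi=V$ gives $\|T_11_{\mathcal E_2}\|\le\delta$.

**Step 5: conclusion.** Use $\Pi\phi=E_P[\phi1_{\mathcal E_0}]$ in (5.9). By (5.10), (5.11) and Steps 3 and 4,
$$\sqrt{r_W}\le(m+1)^{-1/2}+c_m\delta\ell^{3/2}+(\sqrt8+1)\delta .$$
Since $\ell\ge\log2$, the last term can be absorbed into the second. ∎

### 5.6 Proof of Corollary 2

In both cases $\nu/K\to0$, and $\delta$ does not involve $Y$ or $\xi$. By Theorem 3, it suffices to check that $\delta^2\log^3(K/\delta)\to0$ in probability. We have
$$\kappa\le m^2\|C_0^{-1}\|^2\max_{|u|=1}\sum_k|X_k^Tu|^4 .$$

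In the first case, the law of large numbers gives $\kappa=O(1/K)$ and $\log\det C_0=O(\log K)$ almost surely, which suffices.

In the second case, $pI/2\preceq XX^T\preceq2pI$ with probability tending to one, and Chevet's inequality gives $E\max_{|u|=1}\|X^Tu\|_4\le c(\sqrt n+p^{1/4})$. See Vershynin (2018) for both facts. Since $\sum_k|X_k^Tu|^4\le m\|X^Tu\|_4^4$, we obtain $\kappa=O_P(1/p)$. Hence $\delta^2=O_P\{(n^2+n\log p)/p\}$, which again suffices. ∎

## References

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* **27** 1903–1921.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik* **12** 239–252.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22** 366–389.

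Butler, R. W. (1998). Generalized inverse Gaussian distributions and their Wishart connections. *Scandinavian Journal of Statistics* **25** 69–75.

Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

Hamura, Y., Irie, K. and Sugasawa, S. (2023). Gibbs sampler for matrix generalized inverse Gaussian distributions. arXiv:2302.09707.

Hoff, P. D. (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Computational Statistics & Data Analysis* **115** 186–198.

Jin, R. and Tan, A. (2019). Fast Markov chain Monte Carlo for high dimensional Bayesian regression models with shrinkage priors. arXiv:1903.06964.

Kyung, M., Gill, J., Ghosh, M. and Casella, G. (2010). Penalized regression, standard errors, and Bayesian lassos. *Bayesian Analysis* **5** 369–411.

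Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

Mattei, P.-A. (2017). Multiplying a Gaussian matrix by a Gaussian vector. arXiv:1702.02815.

Rajaratnam, B. and Sparks, D. (2015). MCMC-based inference in the era of big data: A fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.

Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2018). Uncertainty quantification for modern high-dimensional regression via scalable Bayesian methods. *Journal of Computational and Graphical Statistics*.

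van Dyk, D. A. and Meng, X.-L. (2001). The art of data augmentation. *Journal of Computational and Graphical Statistics* **10** 1–50.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, X. and Ghosh, M. (2015). Bayesian variable selection and estimation for group lasso. *Bayesian Analysis* **10** 909–936.
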